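\documentclass[reqno, 10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mb}{\mathbf}
\newcommand{\pt}{\partial}
\newcommand{\Del}{\Delta}
\newcommand{\tx}{\tilde x}
\newcommand{\tH}{\tilde H}
\newcommand{\tS}{\tilde S}

\title[A short proof for limiting spherical heat kernels]{A short proof of the Gaussian limit of the heat kernel measures on high-dimensional spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Doan and O'Dorney proved that, for fixed $t>0$, the moments of finitely many coordinates under the recentered heat kernel measure based at the north pole of $S^{N-1}(\sqrt N)$ converge to those of a Gaussian measure. The limiting variance is $1-e^{-t}-te^{-t}$ along the polar axis and $1-e^{-t}$ across it. We give a short proof from two exact identities for harmonic polynomials, one accounting for the term $1-e^{-t}$ and the other for $-te^{-t}$. No evolution equation is solved, and the passage to the limit uses only the continuity of the inverse and the exponential of a matrix.
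\end{abstract}

\maketitle

\section{Introduction and Statement of the Main Theorem}

\subsection{Introduction}
Let $S^{N-1}(\sqrt N)$ be the sphere of radius $\sqrt N$ about the origin of $\R^N$. Under its uniform measure, any fixed number of coordinates become independent standard Gaussians as $N\to\infty$; the history of this classical fact is told in \cite{DF}. The uniform measure is the large-time limit of the heat kernel measures, so one may ask for a version at finite time.

\medskip

Umemura and K\^ono \cite{UK} and Peterson and Sengupta \cite{PS} found the large-$N$ limits of the spherical Laplacian and of zonal harmonics, and Takatsu \cite{Tak} proved convergence of the spectral structure and of the heat flow. Skipper \cite{Ski} obtained an Ornstein--Uhlenbeck limit for a projection of spherical Brownian motion whose initial value converges. At the north pole, however, the first coordinate starts at $\sqrt N$. This case was settled by Doan and O'Dorney \cite{DO}, who showed that after recentering the limit is again Gaussian, with a smaller variance along the polar axis (Theorem~\ref{thm:main} below).

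They give two proofs, the only ones known to us. The shorter \cite[Sect.~3 and App.~A]{DO} writes the spherical Laplacian in coordinates, differentiates the moments in time along a moving sphere, and estimates the distance of the resulting generator from its limit. It then solves the limiting parabolic equation by Fourier transform and compares the two evolutions by Gr\"onwall's inequality. The other \cite[Sect.~4 and App.~B]{DO} expands one-variable moments in eigenpolynomials, cancels the divergent terms by combinatorial identities, and treats mixed moments by a commutator estimate.

\medskip

The proof in this note needs none of these steps. We keep $t$ fixed and, at first, integrate only \emph{harmonic} polynomials. The integral of such a polynomial can be read off from its restriction to the polar axis (Lemma~\ref{lem:mean}). Every polynomial $f$ of $k$ variables has an explicit harmonic extension to $\R^N$ (Lemma~\ref{lem:ext}), and on the sphere this extension is again a polynomial $T_Nf$ of the same $k$ variables. The operator $T_N$ has an invertible limit, and the theorem follows. All coordinates are handled together, and the limiting variances are computed without having to be known in advance.

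The ingredients have precedents. The series in Lemma~\ref{lem:ext} is classical; for recent accounts, under the name of harmonic generalized Cauchy--Kovalevskaya extension, see \cite{DG} and \cite[Sect.~3.3]{HSX}. The convergence of $T_N$ is an off-center form of the convergence of zonal harmonics to Hermite polynomials \cite{UK,PS}. Lemma~\ref{lem:mean} rests on splitting the eigenvalues of the sphere into two parts. Miele and Bogunovic \cite[App.~C]{MB} use a factorization of this kind to compare the heat and Poisson kernels at times $t=\log N+O(1)$. The centering, and the practice of working on polynomials of bounded degree, come from \cite{DO}. Our contribution is to combine these ingredients into the identity \eqref{eqn:key} and to deduce the theorem from it.

The proof occupies Section~\ref{sec:proof}. Section~\ref{sec:rate}, which the theorem does not need, extracts a rate of convergence from the same identity.

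\subsection{Notations}
Let $t>0$ and let $N>k\ge1$ be integers. We split the coordinates of $\R^N$ into $\mb x=(x_1,\dots,x_k)$ and $\mb z=(x_{k+1},\dots,x_N)$. We write $\pt_j=\pt/\pt x_j$, and $\Del=\pt_1^2+\dots+\pt_k^2$ is the Laplacian in $\mb x$ alone. As in \cite{DO}, put
\begin{align*}
m=m(t,N)=\sqrt N\,e^{-t(N-1)/(2N)},\qquad \tx_1=x_1+m,
\end{align*}
and consider the shifted sphere
\begin{align*}
\tS=\{(\mb x,\mb z)\in\R^N\colon |\mb x+m\mb e_1|^2+|\mb z|^2=N\},
\end{align*}
with north pole $\tilde{\mb p}=(\sqrt N-m)\mb e_1$ and Laplace--Beltrami operator $\Del_{\tS}$. The \emph{heat kernel measure} $\tilde\rho^{N-1}_t\,d\tilde\sigma^{N-1}$ based at $\tilde{\mb p}$ is the probability measure on $\tS$ that represents the heat semigroup at that point:
\begin{align*}
\tH F:=\int_{\tS}F\,\tilde\rho^{N-1}_t\,d\tilde\sigma^{N-1}=\big(e^{t\Del_{\tS}/2}F\big)(\tilde{\mb p}).
\end{align*}

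Let $\mathcal P^k$ be the space of real polynomials in $\mb x$, and $\mathcal P^k_{\le\ell}$ the subspace of those of degree at most $\ell$. The operators that we apply to $\mathcal P^k$ do not raise the degree, so their exponentials are matrix exponentials on each $\mathcal P^k_{\le\ell}$. Convergence of such operators means convergence of their matrices in the basis of monomials in $x_1,\dots,x_k$.

\subsection{Statement of the Main Theorem and a refinement}
Let $u^\infty_t$ be the product measure on $\R^\infty$ whose coordinates are centered Gaussians, the first of variance $1-e^{-t}-te^{-t}>0$ and all others of variance $1-e^{-t}$. Its marginal on $\R^k$ has density
\begin{align*}
u^{\infty,k}_t(\mb x)=c_{t,k}\exp\left(-\frac{x_1^2}{2(1-e^{-t}-te^{-t})}-\frac{x_2^2+\dots+x_k^2}{2(1-e^{-t})}\right),
\end{align*}
where $c_{t,k}=(2\pi)^{-k/2}(1-e^{-t}-te^{-t})^{-1/2}(1-e^{-t})^{(1-k)/2}$.

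\begin{thm}[Doan and O'Dorney {\cite[Thm.~1.2]{DO}}]\label{thm:main}
For every $t>0$, every $k\ge1$ and every $f\in\mathcal P^k$,
\begin{align*}
\lim_{N\to\infty}\int_{\tS}f\,\tilde\rho^{N-1}_t\,d\tilde\sigma^{N-1}=\int_{\R^k}f(\mb x)\,u^{\infty,k}_t(\mb x)\,d\mb x.
\end{align*}
\end{thm}

The corollaries in \cite{DO} on other base points and on weak and Wasserstein convergence use only this statement. The first proof in \cite{DO} also gives an error $O(N^{-1/2})$ on bounded time intervals. Our argument recovers this rate, with a constant that does not depend on time.

\begin{prop}\label{prop:rate}
For every $k\ge1$ and $f\in\mathcal P^k$ there is a constant $C=C(k,f)$ such that, for all $t>0$ and $N>k$,
\begin{align*}
\left|\tH f-\int_{\R^k}f\,u^{\infty,k}_t\,d\mb x\right|\le\frac{C}{\sqrt N}.
\end{align*}
\end{prop}

\section{A Proof via Harmonic Polynomials}\label{sec:proof}

We use two textbook facts. First, a harmonic polynomial on $\R^N$ that is homogeneous of degree $n$ restricts to an eigenfunction of the Laplacian of $S^{N-1}(\sqrt N)$, with eigenvalue $-n(n+N-2)/N$. This follows by writing the Euclidean Laplacian in polar coordinates; see also \cite[Ch.~IV]{SW}. Second, if $\gamma$ is the product of centered Gaussian measures of variances $v_1,\dots,v_k$, then
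\begin{align}\label{eqn:gauss}
\int_{\R^k}f\,d\gamma=\Big(e^{(v_1\pt_1^2+\dots+v_k\pt_k^2)/2}f\Big)(\mb 0),\qquad f\in\mathcal P^k.
\end{align}
Indeed, on monomials both sides factor over the coordinates, and in one variable both send $x^{2j}$ to $v^j(2j)!/(2^jj!)$ and odd powers to $0$.

\subsection{Two identities for harmonic polynomials}
Define
\begin{align*}
A_N=\frac{(x_1+m)^2}{N}\,\pt_1^2.
\end{align*}

\begin{lem}\label{lem:mean}
If $h$ is a harmonic polynomial on $\R^N$ and $f(\mb x)=h(\mb x,\mb 0)$, then
\begin{align*}
\tH h=\big(e^{-tA_N/2}f\big)(\mb 0).
\end{align*}
\end{lem}

\begin{proof}
Expand $h$ about the center of $\tS$. The homogeneous parts of a harmonic polynomial are harmonic, so we may assume that $h=q(\tx_1,x_2,\dots,x_N)$, with $q$ harmonic and homogeneous of degree $n$. Since $n(n+N-2)=n(N-1)+n(n-1)$, the eigenvalue formula gives
\begin{align*}
\tH h=e^{-tn(n+N-2)/(2N)}\,q(\sqrt N\,\mb e_1)=e^{-tn(n-1)/(2N)}\,m^n\,q(\mb e_1).
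\end{align*}
The operator $A_N$ acts on $x_1$ alone, so to compute $(e^{-tA_N/2}f)(\mb 0)$ we may restrict $f$ to the $x_1$-axis, where it equals $q(\mb e_1)\tx_1^n$. Now $A_N\tx_1^n=\frac{n(n-1)}{N}\tx_1^n$, and $\tx_1=m$ at the origin, so we obtain the same value.
\end{proof}

\begin{lem}\label{lem:ext}
For $f\in\mathcal P^k$, the finite sum
\begin{align*}
h(\mb x,\mb z)=\sum_{j\ge0}b_j\,|\mb z|^{2j}\,\Del^jf(\mb x),\qquad b_0=1,\quad b_j=-\frac{b_{j-1}}{2j(N-k+2j-2)},
\end{align*}
is a harmonic polynomial on $\R^N$ with $h(\mb x,\mb 0)=f(\mb x)$.
\end{lem}

\begin{proof}
For $j\ge1$, the Laplacian in $\mb z$ sends $|\mb z|^{2j}$ to $2j(N-k+2j-2)|\mb z|^{2j-2}$. Hence the $\mb z$-Laplacian of the $j$th term cancels the $\mb x$-Laplacian of the preceding term.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\tS$ we have $|\mb z|^2=N-|\mb x+m\mb e_1|^2$. The harmonic extension of $f\in\mathcal P^k$ given by Lemma~\ref{lem:ext} therefore agrees on $\tS$ with
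\begin{align*}
T_Nf:=\sum_{j\ge0}N^jb_j\left(1-\frac{|\mb x+m\mb e_1|^2}{N}\right)^{j}\Del^jf,
\end{align*}
a polynomial in $\mb x$ of degree at most $\deg f$. By Lemma~\ref{lem:mean},
\begin{align}\label{eqn:key}
\tH(T_Nf)=\big(e^{-tA_N/2}f\big)(\mb 0)\qquad\text{for all }f\in\mathcal P^k.
\end{align}

Fix $\ell$ and let $N\to\infty$. Then $N^jb_j\to(-\frac12)^j/j!$, and $(\mb x+m\mb e_1)/\sqrt N\to e^{-t/2}\mb e_1$ coefficientwise. Thus, on the finite-dimensional space $\mathcal P^k_{\le\ell}$,
\begin{align*}
T_N\longrightarrow T:=e^{-(1-e^{-t})\Del/2},\qquad A_N\longrightarrow e^{-t}\pt_1^2.
\end{align*}
Since $T$ is invertible, so is $T_N$ for large $N$, and $T_N^{-1}\to T^{-1}$. For $f\in\mathcal P^k_{\le\ell}$, we apply \eqref{eqn:key} to $T_N^{-1}f$ and find
\begin{align*}
\tH f=\big(e^{-tA_N/2}\,T_N^{-1}f\big)(\mb 0)\longrightarrow\big(e^{-te^{-t}\pt_1^2/2}\,e^{(1-e^{-t})\Del/2}f\big)(\mb 0).
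\end{align*}
The two exponents commute, so by \eqref{eqn:gauss} the limit is $\int_{\R^k}f\,u^{\infty,k}_t\,d\mb x$.
\end{proof}

\begin{rem}\hfill
\begin{enumerate}[(1)]
\item The isotropic variance $1-e^{-t}$ is the limit of $|\mb z|^2/N$ on the part of $\tS$ above a fixed $\mb x$. The correction $-te^{-t}$ comes from the part $n(n-1)$ of the eigenvalue, which is not removed by the choice of $m$.
\item As a check, take $k=1$ and write $V=\tH x_1^2$. Lemma~\ref{lem:mean} gives $\tH x_1=0$, and \eqref{eqn:key} with $f=x_1^2$ reads
\begin{align*}
V-\frac{N-m^2-V}{N-1}=m^2\big(e^{-t/N}-1\big).
\end{align*}
Hence $V=1+(N-1)e^{-t}-m^2$, which is the exact variance recorded in \cite{DO}.
\item For $k=1$, the polynomial $T_N\tx_1^n$ is a multiple of the eigenpolynomial $p_n$ of \cite[App.~B]{DO}. The computation there passes through the powers of $\tx_1$, whose integrals diverge as $N\to\infty$. Here we use the powers of $x_1$, in which the matrices of $T_N$ and $A_N$ converge, so there are no divergent terms to cancel.
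\end{enumerate}
\end{rem}

\section{The Rate of Convergence}\label{sec:rate}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We work on a space $\mathcal P^k_{\le\ell}$ containing $f$. Implied constants, and the meaning of ``large $N$'', depend only on $k$ and $\ell$. It suffices to treat large $N$, because $|\mb x|\le2\sqrt N$ on $\tS$ and the limiting variances are at most $1$. Put
\begin{align*}
\Lambda_Ng=\big(e^{-tA_N/2}g\big)(\mb 0),\qquad \Lambda g=\big(e^{-te^{-t}\pt_1^2/2}g\big)(\mb 0).
\end{align*}
The error to be bounded is $\Lambda_NT_N^{-1}f-\Lambda T^{-1}f$, and $\Lambda$ and $T^{-1}$ are bounded uniformly in $t$. So it is enough to show that $T_N-T$ and $\Lambda_N-\Lambda$ are $O(N^{-1/2})$.

Let $\mu=m/\sqrt N$. Since $N\ge2$, we have $\mu\le e^{-t/4}$ and
\begin{align*}
0\le\mu^2-e^{-t}=\mu^2\big(1-e^{-t/N}\big)\le te^{-t/2}/N.
\end{align*}
Also $N^jb_j=(-\frac12)^j/j!+O(1/N)$ for $j\le\ell$. Therefore $T_N-T=O(N^{-1/2})$.

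If $t\le\sqrt N$, the same bounds give
\begin{align*}
tA_N=\left(t\mu^2+\frac{2t\mu}{\sqrt N}\,x_1+\frac tN\,x_1^2\right)\pt_1^2=te^{-t}\pt_1^2+O(N^{-1/2}),
\end{align*}
and hence $\Lambda_N-\Lambda=O(N^{-1/2})$. If $t>\sqrt N$, then both $m$ and $te^{-t}$ are $O(N^{-1/2})$. Expanding $x_1^n=(\tx_1-m)^n$ in eigenfunctions of $A_N$ gives
\begin{align*}
|\Lambda_Nx_1^n|=m^n\left|\sum_{j=0}^n\binom nj(-1)^{n-j}e^{-tj(j-1)/(2N)}\right|\le(2m)^n.
\end{align*}
Moreover $\Lambda_N1=1$, and $\Lambda_N$ vanishes on monomials involving any of $x_2,\dots,x_k$. So $\Lambda_N$ and $\Lambda$ are both within $O(N^{-1/2})$ of evaluation at $\mb 0$, and the bound holds in this case as well.
\end{proof}

\end{document}
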